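# An Asymptotically Optimal Deterministic Online Algorithm for Parallel-Machine Scheduling with Release Times and Monotone Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the online version of parallel-machine scheduling with release times and submodular penalties. Jobs are presented one at a time, and each must be accepted or rejected at once. The cost is the makespan of the accepted jobs on $m$ identical machines plus a monotone submodular penalty for the rejected jobs. We give a deterministic primal-dual algorithm and lower bounds for all deterministic algorithms. When jobs are presented in order of release time, the algorithm is $(3-1/m)$-competitive, and we prove a lower bound of $3-O(\log^2 m/m)$, even for unit jobs. With preemption, its ratio is $1+\sqrt{2-1/m}$, which is within $1/(2m)$ of optimal. When jobs are presented in any order and the schedule is built afterwards, its ratio is below $3$ without preemption and $1+\sqrt2$ with preemption. The latter is optimal for every $m$. On one machine, where ratio $3$ was known, the optimal deterministic ratios for the two orders are $2$ and $1+\sqrt2$.

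**Keywords:** parallel-machine scheduling; submodular rejection penalty; online algorithm; competitive ratio

## 1. Introduction

Classical makespan minimization [1] gives the scheduler no way to turn a job away. Bartal et al. [2] introduced multiprocessor scheduling with rejection, in which each job has its own penalty and the cost is the makespan plus the sum of the penalties paid. For the online problem they gave a $(1+\phi)$-competitive algorithm, where $\phi=(1+\sqrt5)/2$. They also proved that no deterministic algorithm achieves a ratio below $1+\phi\approx2.618$ for all $m$. Seiden [3] studied a preemptive variant, and Baba et al. [4] recently studied a variant with predictions.

Release times were added to the offline problem by Zhang et al. [5] for one machine and by Zhang and Lu [6] for parallel machines. For jobs arriving over time at one machine, Lu et al. [7] showed that the optimal competitive ratio is $2$. In all of these works the penalty is linear.

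A set function $\pi$ is submodular if $\pi(S\cup S')+\pi(S\cap S')\le\pi(S)+\pi(S')$ for all $S,S'$. It is monotone if $\pi(S)\le\pi(S')$ whenever $S\subseteq S'$. For submodular penalties, Liu and Li gave a $2$-approximation algorithm for one machine with release times [8] and a $(2-1/m)$-approximation algorithm for parallel machines without them [9]. Wang and Liu [10] obtained ratio $2$ for the common generalization $P|r_j,reject|C_{\max}+\pi(R)$. The online single-machine problem was studied by Liu et al. [11,12]. They showed that no constant ratio is possible for nonmonotone penalties, and they gave a $3$-competitive algorithm for monotone ones. We know of no earlier work on the online problem with submodular penalties and several machines.

The algorithm of Wang and Liu uses a dual ascent and the earliest release date (ERD) rule, both of which lend themselves to online use. However, it first guesses the largest value of release time plus processing time among the jobs that an optimal schedule accepts. An online algorithm cannot make this guess. We ask what becomes of the ratio $2$ when every decision must be made on arrival.

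The problem is as follows. A list $J=\{J_1,\dots,J_n\}$ of unknown length is presented in index order. Job $J_j$ has release time $r_j\ge0$ and processing time $p_j\ge0$. The penalty $\pi:2^J\to\mathbb R_{\ge0}$ is monotone and submodular, with $\pi(\emptyset)=0$. When $J_j$ is presented, the algorithm learns $r_j$ and $p_j$, may evaluate $\pi$ on subsets of $\{J_1,\dots,J_j\}$, and must irrevocably accept or reject $J_j$. Its cost $Z$ is the makespan of the accepted set $A$ on $m$ identical machines plus $\pi(R)$, where $R=J\setminus A$. We consider two kinds of list.

- In a *sorted* list, $r_1\le\dots\le r_n$. This models jobs arriving over time, and our algorithm also builds its schedule over time.
- In an *arbitrary* list, there is no such restriction. This models advance booking, and the schedule is built when the list ends.

When preemption is allowed, the offline optimum may use it too. Table 1 gives our bounds. The lower bounds hold even if the accepted jobs are scheduled optimally at the end.

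**Table 1.** Deterministic competitive ratios for monotone submodular penalties.

| Machines | List | Lower bound | Upper bound |
|---|---|---|---|
| One | sorted | $2$ | $2$ |
| One | arbitrary | $1+\sqrt2$ | $1+\sqrt2$ |
| $m$, preemptive | sorted | $1+\sqrt{2-1/m}-\frac1{2m}$ | $1+\sqrt{2-1/m}$ |
| $m$, preemptive | arbitrary | $1+\sqrt2$ | $1+\sqrt2$ |
| $m$, nonpreemptive | sorted | $3-O(\log^2m/m)$ | $3-\frac1m$ |
| $m$, nonpreemptive | arbitrary | $3-O(\log^2m/m)$ | $3-\frac1{2m}$ |

For linear penalties, our algorithm achieves $1+\phi$ without preemption, even with release times. The increase to $3$ is therefore caused by submodularity.

We also determine how the two parts of the cost can be traded. The offline proof in [10] charges an optimal schedule twice for its makespan and once for its penalty. Online and without preemption, a factor $\lambda$ on the makespan and a factor $\mu>1$ on the penalty can be guaranteed deterministically for all $m$ exactly when $(\lambda-2)(\mu-1)\ge2$.

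Our algorithm replaces the guess in [10] by a level that the jobs pay to raise. The penalty side of the analysis is the standard tight-set argument, as in [10], and the level resembles the running penalty counter of [2]. The online covering algorithm of Koufogiannakis and Young [13] rests on the same balancing principle, and a constant ratio is within easy reach of these methods. The new steps are a makespan estimate that is sharp enough for all rows of Table 1, and the lower bounds. The main difficulty in the latter is that the algorithm may reject the cheap jobs that the adversary needs it to accept. We overcome this by turning the penalties it pays for them into a loss at a later makespan.

Section 2 fixes notation and proves two scheduling lemmas. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Terminology and Basic Lemmas

Write $x^+=\max\{x,0\}$, $u_j=r_j+p_j$ and $u_{\max}(S)=\max_{J_j\in S}u_j$. For numbers $x_j$ indexed by jobs, write $x(S)=\sum_{J_j\in S}x_j$. An accepted job completes no earlier than $u_j$, even if $p_j=0$. The empty set has makespan $0$.

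Throughout, $\sigma^*$ denotes any feasible offline schedule, with accepted set $A^*$, rejected set $R^*$ and makespan $C^*$. An online algorithm is *$(\lambda,\mu)$-competitive* if
$$Z\le\lambda C^*+\mu\,\pi(R^*)$$
for every instance and every $\sigma^*$. Thus $\rho$-competitive means $(\rho,\rho)$-competitive.

The *ERD order* sorts jobs by release time, breaking ties by index. The *ERD rule* takes the jobs in this order and starts each as early as possible on a machine that becomes free first. For $J_k\in A$, let $A_k$ consist of $J_k$ and the jobs of $A$ after it in the ERD order. The first lemma is a form of the list-scheduling bound [1,14].

**Lemma 1.** *If the ERD rule schedules $A\ne\emptyset$ with makespan $C$, then some $J_k\in A$ satisfies*
$$C\le\frac{r_k+p(A_k)}m+\Big(1-\frac1m\Big)u_{\max}(A).$$

**Proof.** Let $s_j$ be the start time of $J_j$. If $s_j>r_j$, then at the moment $J_j$ is placed, no machine finishes before $s_j$. Moreover, every gap before an already placed job ends at that job's release time, which is at most $r_j$. Hence all machines are busy during $[r_j,s_j)$.

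Let $J_q$ complete at time $C$. Let $t\ge0$ be the smallest time such that some machine is busy at every moment of $[t,C)$. Then $t\le r_q$. Some machine is busy from the release of any job until its completion. So, by the minimality of $t$, every job released before $t$ is complete by $t$.

Let $J_k$ be the first job in the ERD order with $r_k\ge t$. All work done in $[t,C)$ belongs to $A_k$, so
$$p(A_k)\ge(C-t)+(m-1)(s_q-r_q)\ge C-r_k+(m-1)(C-u_q).$$
Rearranging proves the lemma. $\square$

Let $e_j(t)=\min\{p_j,(u_j-t)^+\}$ be the amount of $J_j$ that cannot be processed before time $t$. The second lemma follows from Horn's flow formulation [15].

**Lemma 2.** *A nonempty set $S$ has a preemptive schedule of makespan at most $D$ if and only if $u_{\max}(S)\le D$ and*
$$t+\frac1m\sum_{J_j\in S}e_j(t)\le D\qquad\text{for all }t\in[0,D].$$

**Proof.** Necessity follows by counting the work done in $[t,D]$.

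For sufficiency, cut $[0,D]$ into intervals at the release times. Join a source to each $J_j\in S$ with capacity $p_j$. Join $J_j$ to each interval $I\subseteq[r_j,D]$ with capacity $|I|$, and join each $I$ to a sink with capacity $m|I|$. The required schedule exists if this network has a flow of value $p(S)$ [15].

Consider a cut whose sink-side intervals have total length $t$. The arcs into the sink contribute $m(D-t)$. The arcs incident with $J_j$ contribute at least $\min\{p_j,(t-r_j)^+\}=p_j-e_j(t)$. Thus every cut has capacity at least $p(S)$. $\square$

We also use the known fact that $P|r_j,pmtn|C_{\max}$ has a polynomial-time algorithm that learns each job only at its release time and produces a schedule of minimum makespan [16,17].

## 3. Online Algorithm

The algorithm has a parameter $c>0$. Define
$$\kappa=\begin{cases}2-\frac1m&\text{for sorted lists},\\2&\text{for arbitrary lists},\end{cases}\qquad\qquad\tau=\begin{cases}2-\frac1m&\text{without preemption},\\1&\text{with preemption}.\end{cases}$$

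The algorithm keeps a level $L$ that bounds $u_j$ for all accepted jobs. For sorted lists, it also keeps a level $H$ that bounds their makespan on one machine of speed $m$. Each job is quoted a price $\Delta_1$ for its load and for the increases in the levels that it needs. Its dual variable $\alpha_j$ pays as much of this price as the penalty allows, and the job is accepted if the price is paid in full. Partial payments also raise the levels.

---

**Algorithm 1**

1. Set $L:=0$. Set $H:=0$ for sorted lists and $H:=+\infty$ for arbitrary lists.
2. When $J_j$ is presented, compute $\bar h_j=p_j/m+(r_j-H)^+$, $\ \bar\ell_j=(u_j-L)^+$ and
$$\Delta_1=c\big(\bar h_j+(\kappa-1)\bar\ell_j\big),\qquad\Delta_2=\min_{S\subseteq\{J_1,\dots,J_{j-1}\}}\big\{\pi(S\cup\{J_j\})-\alpha(S)\big\}.$$
   - If $\Delta_1\le\Delta_2$, accept $J_j$ and set $h_j:=\bar h_j$ and $\ell_j:=\bar\ell_j$.
   - Otherwise, reject $J_j$. Choose $h_j\in[0,\bar h_j]$ and $\ell_j\in[0,\bar\ell_j]$ with $c(h_j+(\kappa-1)\ell_j)=\Delta_2$ and $\ell_j$ as small as possible.
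   - In both cases, set $\alpha_j:=\min\{\Delta_1,\Delta_2\}$, $H:=H+h_j$ and $L:=L+\ell_j$.
3. Without preemption, schedule the accepted jobs by the ERD rule. With preemption, schedule them with minimum makespan.

---

For sorted lists, Step 3 runs alongside Step 2. The ERD rule fixes the machine and start time of a job on acceptance, and the preemptive case uses the algorithm of [16].

**Lemma 3.** *Algorithm 1 is well defined and uses polynomially many arithmetic operations and evaluations of $\pi$. Moreover, $\alpha_j\ge0$ for all $j$, and $\alpha(S)\le\pi(S)$ for all $S\subseteq J$.*

**Proof.** Suppose that $\alpha(S)\le\pi(S)$ for all $S\subseteq\{J_1,\dots,J_{j-1}\}$. Monotonicity gives $\Delta_2\ge0$, so $h_j$ and $\ell_j$ exist and $\alpha_j\ge0$. Since $\alpha_j\le\Delta_2$, the inequalities extend to the sets containing $J_j$. Computing $\Delta_2$ is one submodular function minimization, for which a combinatorial strongly polynomial algorithm is known [18]. $\square$

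**Lemma 4.** *The rejected set satisfies $\pi(R)\le\alpha(J)$.*

**Proof.** Call $S$ tight if $\alpha(S)=\pi(S)$. A rejected job has $\alpha_j=\Delta_2$, so it lies in a tight set. If $S$ and $S'$ are tight, then submodularity and Lemma 3 give
$$\pi(S\cup S')\le\pi(S)+\pi(S')-\pi(S\cap S')\le\alpha(S)+\alpha(S')-\alpha(S\cap S')=\alpha(S\cup S').$$
So $S\cup S'$ is tight. Hence some tight set $Q$ contains $R$, and $\pi(R)\le\pi(Q)=\alpha(Q)\le\alpha(J)$. $\square$

Let $H_j$ and $L_j$ be the levels after $J_j$ has been handled, and let $H_0$ and $L_0$ be their initial values. Every job satisfies $\alpha_j=c(h_j+(\kappa-1)\ell_j)$, so Lemma 3 gives
$$h(R^*)+(\kappa-1)\ell(R^*)\le\pi(R^*)/c.\tag{1}$$
Every accepted job satisfies
$$h_j\ge p_j/m,\qquad H_j\ge r_j+p_j/m,\qquad L_j\ge u_j.\tag{2}$$

**Lemma 5.** *We have $\ell(A^*)\le C^*$ and $h(A^*)\le C^*$.*

**Proof.** If $\ell(A^*)>0$, let $J_k$ be the last job of $A^*$ with $\ell_k>0$. Then $\ell(A^*)\le L_k\le u_k\le C^*$.

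If no job of $A^*$ has $r_j>H_{j-1}$, then $h(A^*)\le p(A^*)/m\le C^*$. Otherwise we are in the sorted case, and we let $J_k$ be the last such job. The jobs up to $J_k$ contribute at most $H_k\le r_k+p_k/m$ to $h(A^*)$. Each later job of $A^*$ contributes at most $p_j/m$. Therefore
$$h(A^*)\le r_k+\frac1m\sum_{J_j\in A^*,\ j\ge k}p_j\le C^*,$$
where the last inequality holds because no job in the sum is released before $r_k$. $\square$

Lemmas 3–5 bound the penalty:
$$\pi(R)\le\alpha(A^*)+\alpha(R^*)\le\kappa c\,C^*+\pi(R^*).\tag{3}$$
If $A\neq\emptyset$, then (2) and Lemma 5 also give
$$u_{\max}(A)\le L_n=\ell(J)\le C^*+\ell(R^*).\tag{4}$$

The accepted jobs can exceed what $\sigma^*$ handles in release time, in load and in $u_j$. The next lemma pays for all three excesses from one budget.

**Lemma 6.** *For every $J_k\in A$,*
$$\frac{(r_k-C^*)^++p(A_k\cap R^*)}m+\Big(1-\frac1m\Big)\big(u_{\max}(A)-C^*\big)^+\le\frac{\pi(R^*)}c.$$

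**Proof.** By (2), $p(A_k\cap R^*)/m\le h(R^*)$. For arbitrary lists, (4) and $r_k\le u_{\max}(A)$ show that the left side is at most $h(R^*)+\ell(R^*)$. The claim then follows from (1).

For sorted lists, (1) and (4) reduce the claim to showing that the first term on the left is at most $h(R^*)$. This is clear if $r_k\le C^*$. If $r_k>C^*$, then $J_k\in R^*$, and (2) and Lemma 5 give
$$r_k+\frac{p_k}m\le H_k\le C^*+\sum_{J_j\in R^*,\ j\le k}h_j.$$
Every other job of $A_k\cap R^*$ has index greater than $k$ and satisfies $p_j/m\le h_j$. Adding these inequalities yields $r_k-C^*+p(A_k\cap R^*)/m\le h(R^*)$, which suffices. $\square$

**Theorem 1.** *For monotone submodular penalties and every $c>0$, Algorithm 1 is $(\tau+\kappa c,\ 1+1/c)$-competitive. For a suitable $c$, its competitive ratio is at most*
$$1+\frac{\tau-1+\sqrt{(\tau-1)^2+4\kappa}}2,\tag{5}$$
*and this gives all the upper bounds in Table 1.*

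**Proof.** By (3), the first claim follows if the makespan is at most
$$D=\tau C^*+\pi(R^*)/c.$$
We may assume that $A\ne\emptyset$.

Suppose first that preemption is not allowed, and take $J_k$ from Lemma 1. If $r_k\le C^*$, then $p(A_k\cap A^*)\le m(C^*-r_k)$. If $r_k>C^*$, then $A_k\cap A^*=\emptyset$. In both cases,
$$r_k+p(A_k\cap A^*)\le mC^*+(r_k-C^*)^+.$$
By Lemmas 1 and 6, the makespan is at most $C^*+(1-1/m)C^*+\pi(R^*)/c=D$.

Now allow preemption, and let $f(t)=t+\frac1m\sum_{J_j\in A}e_j(t)$. Since $f(t)=t$ for $t\ge u_{\max}(A)$, Lemma 2 shows that it suffices to prove $f(t)\le D$ for $0\le t\le u_{\max}(A)$. Fix such a $t$, and let $J_k$ be the first job of $A$ in the ERD order with $u_k\ge t$. The jobs of $A\setminus A_k$ have $e_j(t)=0$.

If $t\le C^*$, counting the work of $\sigma^*$ in $[t,C^*]$ gives $t+\frac1m\sum_{J_j\in A^*}e_j(t)\le C^*$. Hence $f(t)\le C^*+p(A_k\cap R^*)/m\le D$ by Lemma 6.

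If $t>C^*$, then $J_k\in R^*$ and the jobs of $A^*$ have $e_j(t)=0$. Since $t+e_k(t)\le r_k+p_k$, Lemma 6 gives
$$f(t)\le\Big(1-\frac1m\Big)t+\frac{r_k+p(A_k\cap R^*)}m\le D.$$

Finally, choosing $c$ with $\tau+\kappa c=1+1/c$ gives (5). This expression equals $1+\sqrt\kappa$ when $\tau=1$, which includes $m=1$. It equals $1+\kappa$ when $\tau=\kappa$. When $\tau=2-1/m$ and $\kappa=2$, the square root is at most $3$, so (5) is at most $3-1/(2m)$. $\square$

For arbitrary lists, ratio $3$ is still achievable if the machine must be named on acceptance, as in [2].

**Proposition 1.** *For arbitrary lists without preemption, replace Step 3 as follows. Assign each job on acceptance to a machine of least total processing time, and let each machine run its jobs in the ERD order. With $c=1/2$, this algorithm is $3$-competitive. If $\pi$ is linear, then with $c=1/\phi$ it is $(1+\phi)$-competitive.*

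**Proof.** If $A\neq\emptyset$, the makespan $C$ equals $t+p(S)$ for some time $t$ and some nonempty set $S$ of jobs on one machine, none released before $t$. Let $J_q$ be the job of $S$ presented last. The assignment rule gives $p(S)-p_q\le p(A)/m$, so $C\le u_q+p(A)/m$. By (1), (2) and (4),
$$C\le C^*+p(A\cap A^*)/m+\pi(R^*)/c.$$
This also holds if $A=\emptyset$. Adding (3) proves the first claim.

If $\pi$ is linear, then $\Delta_2=\pi(\{J_j\})$. By Lemmas 3 and 5,
$$\pi(R)=\alpha(R)\le\pi(R^*)+cC^*+c\,p(R\cap A^*)/m.$$
For $c\le1$, the two bounds give $Z\le(2+c)C^*+(1+1/c)\pi(R^*)$. Both coefficients equal $1+\phi$ at $c=1/\phi$. $\square$

## 4. Lower Bounds

Fix $m$ and $c>0$, and let $\mu=1+1/c$. Let $\mathcal B$ be a deterministic $(\lambda,\mu)$-competitive algorithm. It may use unlimited computation and may schedule its accepted jobs after the list ends.

We use *group penalties*. The jobs are partitioned into groups, each group has a positive fee, and $\pi(S)$ is the total fee of the groups that meet $S$. Such a function is monotone and submodular. For a union $X$ of groups, $w(X)$ denotes its total fee and $|X|$ its number of jobs. A group is *paid* once $\mathcal B$ has rejected one of its jobs.

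The next lemma tests $\mathcal B$ against two possible continuations of a list. Its first step is the familiar rent-or-buy argument [19].

**Lemma 7.** *Consider any list with group penalties, and let $W$ be the total fee of its groups.*

*(i) If the jobs accepted by $\mathcal B$ need makespan at least $C$, then $cC\le W$.*

*(ii) Let $X$ be a union of groups such that every group outside $X$ is paid. Let $F$ be a set of additional jobs with release time $0$ such that $F$ and the jobs outside $X$ can all be completed by time $1$. If $F$ together with the accepted jobs needs makespan at least $C$, then $C+W\le\lambda+\mu w(X)$.*

**Proof.** For each unpaid group, present further unit jobs of that group, with release time $0$, until one is rejected. This must happen, because comparison with rejecting everything keeps the cost of $\mathcal B$ at most $\mu W$. Now every group is paid, so $C+W\le\mu W$. This proves (i).

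For (ii), continue by presenting the jobs of $F$, each in a new group. Give each a fee greater than $\lambda$ times the makespan of a schedule of all jobs up to and including it. Then $\mathcal B$ must accept all of $F$, and its cost is at least $C+W$. An offline schedule can reject the enlarged groups of $X$ and complete all other jobs by time $1$. $\square$

**Theorem 2.** *With or without preemption, and for every $m$, a deterministic $(\lambda,1+1/c)$-competitive algorithm satisfies*
$$\lambda\ge1+2c\quad\text{for arbitrary lists},\qquad\lambda\ge\max\Big\{1+c,\ 1+2c-\frac{1+c}m\Big\}\quad\text{for sorted lists}.$$

**Proof.** Fix $c'\in(0,c)$ and a positive integer $g$. We use one of three openings, each with two numbers $b$ and $v$.

- (I) Present a job with $(r,p)=(1,0)$ and fee $b=c'$. Set $v=1$.
- (II) For $m\ge2$, present a job with $(r,p)=(0,1)$ and fee $b=c'$. Set $v=1-1/m$.
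- (III) Present nothing. Set $b=0$ and $v=1$.

By Lemma 7(i), the opening job, if there is one, is rejected. In each case it can be completed by time $1$, without preemption, together with $vmg$ *short* jobs having $(r,p)=(0,1/g)$.

Next, present groups $G_1,G_2,\dots$, each with $vmg$ short jobs and fee $c'v$, and stop at the first rejection. If $s$ groups are accepted in full, Lemma 7(i) gives $csv\le b+sc'v$, which fails for large $s$. So a job of some group $G_{s+1}$, with $s\ge0$, is rejected.

Apply Lemma 7(ii) with $X=G_1\cup\dots\cup G_s$. Let $F$ consist of as many short jobs as remain unpresented in $G_{s+1}$. Counting the total load gives
$$(s+1)v-\frac1{mg}+b+(s+1)c'v\le\lambda+\Big(1+\frac1c\Big)sc'v\le\lambda+sc'v+sv.$$
Hence $\lambda\ge b+(1+c')v-1/(mg)$.

Let $g\to\infty$ and $c'\to c$. The three openings give $1+2c$, $\ 1+2c-(1+c)/m$ and $1+c$, respectively. Openings (II) and (III) use only release time $0$, so their lists are sorted. For $m=1$, opening (III) alone gives the stated maximum. $\square$

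To reach ratio $3$, we forbid preemption and use only unit jobs with release time $0$. Suppose that $n$ jobs with total fee $W$ have been presented and that $d$ of them have been rejected. Let $X$ be a union of groups such that every group outside $X$ is paid and $n-|X|\le m$. Then, for every integer $s\ge0$,
$$|X|>sm+d\quad\Longrightarrow\quad W\le\lambda-(s+2)+\mu w(X).\tag{6}$$
To see this, apply Lemma 7(ii) with $m-n+|X|$ unit jobs in $F$. Together with the accepted jobs, they number $m+|X|-d>(s+1)m$, so they need makespan at least $s+2$.

**Lemma 8.** *Suppose that, on such a list, $\mathcal B$ has rejected $d$ jobs. Let $X$ be a group, let $Y$ be a union of other groups, and let $\gamma\ge0$. Assume that*

*(a) every group other than $X$ is paid, and fewer than $m$ jobs lie outside $X$;*

*(b) $|X|\ge|Y|+d+2$;*

*(c) $w(Y)\ge c+\mu w(X)-\gamma$.*

*Then $\lambda\ge2+2c-\gamma$.*

**Proof.** Fix $\varepsilon>0$. By (6) with $s=0$, we can open a new group whose positive fee brings the total fee to
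$$W_1=\lambda-2+\mu w(X)+\varepsilon.$$
Present its jobs until exactly $m$ jobs lie outside $X$. Since $|X|>d+1$, a first rejection among them would contradict (6). So all of them are accepted.

Let $X'$ be the set of all jobs now outside $Y$. By (b) and (c),
$$|X'|=m+|X|-|Y|\ge m+d+2,\qquad w(X')=W_1-w(Y)\le\lambda-2-c+\gamma+\varepsilon.$$
All groups of $Y$ are paid, and $|Y|<m$. So (6), applied to $X'$ with $s=1$, lets us open another group that brings the total fee to
$$W_2=\lambda-3+\mu w(X')+\varepsilon.$$
Present $m-|Y|$ jobs of this group. Since $|X'|>m+d+1$, a first rejection would again contradict (6).

Now $\mathcal B$ has accepted $m+|X'|-d>2m$ jobs, so Lemma 7(i) gives
$$3c\le W_2\le\lambda-3+\mu(\lambda-2-c+\gamma+\varepsilon)+\varepsilon.$$
Because $\mu c=1+c$, we have $3+3c+\mu(2+c)=(1+\mu)(2+2c)$. Therefore $\lambda\ge2+2c-\frac{\mu}{1+\mu}\gamma-\varepsilon$, and we let $\varepsilon\to0$. $\square$

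It remains to produce $X$ and $Y$. We offer groups in stages with increasing fees. If $\mathcal B$ pays for all groups of one stage, that payment supplies the term $\mu w(X)$ in (c) for a group of the next stage.

**Theorem 3.** *Without preemption, a deterministic $(\lambda,\mu)$-competitive algorithm on $m\ge432$ machines, where $\mu=1+1/c$, satisfies*
$$\lambda\ge2+2c-1728(1+c)\mu\,\frac{(\log_{16}m)^{\log_2(4\mu/3)}}m.$$
*This holds even for unit jobs with release time $0$ and group penalties.*

**Proof.** For $t\ge0$, let $n_t=9\cdot16^{2^t}$. For $t\ge1$, define the integers
$$N_t=n_{t-1}/12,\qquad K_t=n_{t-1}+2N_t+2=14N_t+2.$$
Then $n_0=144$, $\ N_t\ge12$, $\ N_{t+1}\ge2N_t$ and $n_t=16N_t^2=\frac43N_tn_{t-1}$.

Let $T\ge1$ be the largest integer with $3n_{T-1}\le m$, and let $N'=\min\{N_T,\lfloor m/(3n_{T-1})\rfloor\}$. Since $3n_{T-1}\le m<3n_T=4N_Tn_{T-1}$, we have $N'\ge m/(6n_{T-1})$. Define fees by
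$$\delta_1=\frac{864(2+2c)}m\Big(\frac{4\mu}3\Big)^{T-1},\qquad\delta_t=\delta_1\Big(\frac3{4\mu}\Big)^{t-1}\frac{n_{t-1}}{144}.$$
They satisfy
$$N_t\delta_t=\mu\delta_{t+1},\qquad N'\delta_T\ge2+2c.\tag{7}$$

Stage $0$ consists of one job with fee $c-\varepsilon$, where $0<\varepsilon<c$. By Lemma 7(i), it is rejected. For $1\le t<T$, stage $t$ has $N_t$ groups, and stage $T$ has $N'$ groups. Each group of stage $t\geq1$ has fee $\delta_t$. Its jobs are presented until one is rejected or $K_t$ of them have been accepted. In the second case, the whole construction stops.

At most $n_t$ jobs are presented by the end of a stage $t<T$. This is clear for $t=0$, and it follows inductively from
$$n_{t-1}+N_tK_t=14N_t^2+14N_t\le16N_t^2=n_t.$$
Since $K_T<2n_{T-1}$, the total number of jobs is at most $n_{T-1}+N'K_T<3N'n_{T-1}\le m$.

If the construction never stops in this way, then $\mathcal B$ pays at least $2+2c$ by (7). All jobs can be completed by time $1$, so $\lambda\ge2+2c$.

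Otherwise, it stops at a group $X$ of some stage $t$. Let $Y$ consist of all jobs of the earlier stages. Condition (a) of Lemma 8 holds. We have $|Y|\le n_{t-1}$. Each group before $X$ contains exactly one rejected job, so $d\le N_1+\dots+N_t\le2N_t$. Since $|X|=K_t$, condition (b) holds.

If $t\ge2$, then $w(Y)\ge c-\varepsilon+\mu w(X)$ by (7). If $t=1$, then $w(Y)=c-\varepsilon$ and $w(X)=\delta_1$. In both cases, (c) holds with $\gamma=\mu\delta_1+\varepsilon$.

Applying Lemma 8 and letting $\varepsilon\to0$ gives $\lambda\ge2+2c-\mu\delta_1$. Finally, $2^{T-1}\le\log_{16}m$, so $(4\mu/3)^{T-1}\le(\log_{16}m)^{\log_2(4\mu/3)}$. $\square$

The bounds for sorted lists do not depend on ties between release times. Give the $j$th job release time $\eta(1-2^{-j})$ instead of $0$. Then the proofs go through with $\lambda(1+\eta)$ in place of $\lambda$, and we can let $\eta\to0$.

**Corollary 1.** *The lower bounds in Table 1 hold. Moreover, for $\mu>1$ and monotone submodular penalties, deterministic $(\lambda,\mu)$-competitive algorithms exist:*

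1. *for sorted lists on one machine, if and only if $(\lambda-1)(\mu-1)\ge1$;*
2. *for arbitrary lists on one machine, or on any given number of machines with preemption, if and only if $(\lambda-1)(\mu-1)\ge2$;*
3. *for sorted lists with preemption and all $m$, if and only if $(\lambda-1)(\mu-1)\ge2$;*
4. *for either kind of list without preemption and all $m$, if and only if $(\lambda-2)(\mu-1)\ge2$.*

**Proof.** Statements 1–4 follow from Theorems 1–3 with $c=1/(\mu-1)$, letting $m\to\infty$ for necessity in the last two.

For Table 1, consider a $(1+x)$-competitive algorithm, where we may assume $x>0$, and take $c=1/x$ in Theorem 2. For arbitrary lists, this gives $x^2\ge2$. For sorted lists, it gives $x\ge1$ and $x(x+1/m)\ge2-1/m$, so $x\ge\sqrt{2-1/m}-1/(2m)$.

Finally, a $\rho$-competitive algorithm with $\rho\le3$ is $(\rho,3)$-competitive. Without preemption and for $m\geq432$, Theorem 3 with $c=1/2$ gives $\rho\ge3-486(\log_2m)^2/m$. $\square$

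Monotonicity is necessary for a constant ratio [11]. Submodularity cannot be weakened to fractional subadditivity either.

**Proposition 2.** *Suppose that $\pi$ may be any maximum of nonnegative linear functions. Then every deterministic algorithm has ratio at least $\sqrt n/2$ on lists of $n=k^2$ jobs, even on one machine with all release times $0$.*

**Proof.** All jobs have length $1/k$. Arrange them in a tree by making each new job a child of the most recently rejected job, or of a dummy root if there is none. Let $\pi(S)$ be the largest number of jobs of $S$ on one path from the root. Adding a leaf does not change $\pi$ on earlier sets.

The rejected jobs lie on one path, so $Z\ge|A|/k+|R|\ge\max\{k,|R|\}$. The accepted jobs are leaves. Hence accepting $R$ and rejecting $A$ costs at most $|R|/k+1\le2Z/k$. $\square$

## 5. Conclusions

We studied parallel-machine scheduling with release times and monotone submodular penalties when each job must be accepted or rejected on arrival. As $m$ grows, the optimal deterministic ratio tends to $3$ without preemption and to $1+\sqrt2$ with preemption. On one machine, it is $2$ for sorted lists and $1+\sqrt2$ for arbitrary lists. One primal-dual algorithm attains all of these values.

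For fixed $m\ge2$, we have determined the exact ratio only for arbitrary lists with preemption. Without preemption, its distance from $3$ lies between $\Omega(1/m)$ and $O(\log^2m/m)$, and we do not know whether a logarithmic factor is needed.

Our lower bounds apply to deterministic algorithms, so the randomized ratios remain open. Another open variant requires start times to be fixed on acceptance even though the list is unsorted.
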